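# The Price of Linear Latent Dynamics in Chaotic Data Assimilation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A latent Kalman filter encodes observations by a nonlinear map, runs a linear Kalman filter on the code, and decodes the result. We determine how close this architecture can come to the Bayes filter for a chaotic system observed in small noise. Let $n$ be the latent dimension, $L$ the length of the observation window, and $\kappa$ the product of the Lipschitz constants of the encoder and decoder. For a generic hyperbolic attractor, the least relative excess risk in steady state is
$$\exp\big(-\Theta(n(n+L+\log\kappa))\big).$$
The lower bound is caused by fluctuations of finite-time Lyapunov exponents and does not require uniform hyperbolicity. For every observable system with an SRB measure on a $d$-dimensional manifold, latent dimension $4d$ suffices to come arbitrarily close to the Bayes risk. Exact asymptotic optimality is a rigid property: an area-preserving Anosov map of the two-torus admits it if and only if the map is smoothly conjugate to a linear one.

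**Key words.** Data assimilation; Kalman filter; latent space; Lyapunov exponents.

**MSC codes.** 93E11, 62M20, 37D20, 68T07.

## 1. Introduction

Data assimilation estimates the state of a dynamical system from a stream of partial, noisy measurements. Its benchmark is the Bayes filter, which is rarely computable. The ensemble Kalman filter (EnKF) [1] is a standard substitute, and it provably approximates the Bayes filter for nearly linear models [2].

For chaotic models, the Bayes filter is accurate and stable under suitable conditions [3, 4]. Kalman covariances computed along a trajectory concentrate on its unstable and neutral directions [5, 6]. They therefore depend on the recent history of the flow, and tracking this dependence is a main purpose of an ensemble.

Latent methods assimilate in learned coordinates [7]. In the latent autoencoder EnKF (LAE-EnKF) of Tong, Wang and Yan [8], a network encodes a window of observations, and both the latent dynamics and the latent observation operator are linear. The latent covariance then does not depend on the observed data, so all flow dependence must come from the encoder and decoder. The method performs well on the Lorenz–96 model. Its theory, however, bounds training losses, and it assumes a bi-Lipschitz conjugacy to a linear map of norm at most one. That assumption excludes chaos. Other recent work bounds the error of a given latent linear model through validation data [9] or one-step residuals [10].

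Linear recursions with nonlinear readouts also appear as Kazantzis–Kravaris/Luenberger observers, for which existence, convergence and decoder complexity have been studied [11, 12]. Galimberti et al. [13] train a nonlinear latent recursion to imitate the optimal local gain. They note that, for a linear system, an optimal latent matrix must share the spectrum of the optimal error dynamics. Our lower bound is a quantitative nonlinear counterpart of that observation. Universal approximation theorems cover fading-memory operators [14] and Bayes filters [15] when the model is allowed to grow. To our knowledge, no earlier result determines the loss, relative to the Bayes filter, that linear latent dynamics impose on a chaotic system.

We determine this loss up to constant factors in its logarithm, jointly in the latent dimension, the window length and the Lipschitz constants (Theorem 4.1). The lower bound applies to any training procedure and to any system whose finite-time Lyapunov exponents fluctuate in the sense of Assumption 2 (Theorem 4.2). Chaos does not prevent near-optimality, even at a fixed latent dimension (Theorem 4.3). For area-preserving Anosov maps of the two-torus, we characterize exactly when the loss vanishes (Theorem 4.4).

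Section 2 describes the model and the Bayes benchmark, and Section 3 defines the class of filters. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. The main proofs are in the appendices.

## 2. Data Assimilation

Vector norms are Euclidean, $\|\cdot\|$ is the operator norm, and $\nabla$ denotes a tangent map. The constants $c,C>0$ depend only on the system and may change from line to line.

### 2.1. Problem formulation

Let $\mathcal M\subset\mathbb R^D$ be a closed $C^\infty$ manifold of dimension $d$. Let $F$ be a $C^\infty$ diffeomorphism of $\mathcal M$, and let $h:\mathcal M\to\mathbb R^{D_y}$ be $C^\infty$. Consider
$$x_k=F(x_{k-1}),\qquad y_k=h(x_k)+\sigma\eta_k,\qquad k\in\mathbb Z .$$
Here $x_0$ has an $F$-invariant law $\mu$, and the $\eta_k$ are independent standard Gaussian vectors, independent of $x_0$. We write
$$y_k^{(L)}=(y_k,\dots,y_{k-L+1}),\qquad Y_L(x)=\big(h(x),\dots,h(F^{-L+1}x)\big),$$
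and use the same window notation for other sequences.

**Assumption 1.** The measure $\mu$ is an ergodic Sinai–Ruelle–Bowen (SRB) measure with $u\ge1$ positive Lyapunov exponents. For some $L_0$, the delay map $Y_{L_0}$ is an embedding of $\mathcal M$.

The embedding condition is generic by Takens' theorem [16]. Let $E^u(x)$ be the $u$-dimensional space of tangent vectors whose backward iterates decay exponentially. We use the SRB property in the following standard form [17]. The measure $\mu$ disintegrates into measures with positive continuous densities on *plaques*, which are open subsets of unstable manifolds. Plaques are tangent to $E^u$, and on each plaque $\|\nabla F^{-j}|_{E^u}\|$ decays exponentially, locally uniformly.

The risk of an estimator $\widehat x_0$ based on $(y_k)_{k\le0}$ is $R_\sigma(\widehat x)=\mathbb E|\widehat x_0-x_0|^2$. Its minimum $R^*_\sigma$ is attained by the Bayes filter $x^*_0=\mathbb E[x_0\mid y_k,\ k\le0]$.

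### 2.2. The Bayes filter in small noise

Define
$$O_j(x)=\nabla(h\circ F^{-j})(x)\big|_{E^u(x)},\qquad J(x)=\sum_{j\ge0}O_j(x)^\top O_j(x),$$
$$s_k=\sum_{j\ge0}O_j(x_k)^\top\eta_{k-j},\qquad e_k^*=J(x_k)^{-1}s_k .$$
Assumption 1 gives $J\succeq cI$. Hence $V_*=\mathbb E|e_0^*|^2=\int\operatorname{tr}J^{-1}d\mu$ is finite and positive.

**Proposition 2.1.** Under Assumption 1, $(x_0^*-x_0)/\sigma\to e_0^*$ in $L^2$ as $\sigma\to0$. In particular, $R^*_\sigma/\sigma^2\to V_*$.

This is the expected Cramér–Rao description, and we use it only as a benchmark. Appendix A gives a proof. Set
$$\mathcal L_\sigma(\widehat x)=\mathbb E\left|\sigma^{-1}(\widehat x_0-x_0)-e_0^*\right|^2 .$$
Since $R_\sigma(\widehat x)-R^*_\sigma=\mathbb E|\widehat x_0-x_0^*|^2$, the triangle inequality gives
$$\sigma^{-1}\big(R_\sigma(\widehat x)-R_\sigma^*\big)^{1/2}=\mathcal L_\sigma(\widehat x)^{1/2}+o(1),\tag{2.1}$$
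uniformly over all estimators.

## 3. Latent-Space Kalman Filter

A *latent Kalman filter* is the stationary solution of
$$z_k=Mz_{k-1}+g\big(y_k^{(L)}\big),\qquad \widehat x_k=\mathscr D(z_k),\tag{3.1}$$
where $z_k\in\mathbb R^n$, $\|M\|<1$, and $g,\mathscr D$ are Lipschitz. For $\kappa\ge1$, let $\mathcal F(n,L,\kappa)$ be the class of such filters with $\operatorname{Lip}(g)\operatorname{Lip}(\mathscr D)\le\kappa$. These classes increase with each parameter.

Equation (3.1) is the steady-state, large-ensemble form of the LAE-EnKF with a latent model-error covariance $Q\succ0$. The algorithm in [8] is written with $Q=0$. With $H=I$ and $\|A\|\le1$ its large-ensemble gain then tends to zero, which is why we include $Q$ for an infinite horizon.

To see the correspondence, take a detectable latent pair $(A,H)$, a noise covariance $\Gamma\succ0$, and an observation encoder $\mathscr E_{\rm obs}$. If $K$ is the limiting gain, the analysis mean obeys (3.1) with $M=(I-KH)A$ and $g=K\mathscr E_{\rm obs}$. The limiting analysis covariance satisfies $P\succ MPM^\top$. Thus $\|M\|<1$ in coordinates where $P=I$, and we measure $\kappa$ in these coordinates.

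Conversely, every filter (3.1) arises in this way. For $0<a<1-\|M\|$, the choices
$$A=\frac{M}{1-a},\qquad H=\Gamma=I,\qquad Q=\frac a{1-a}I-aAA^\top,\qquad \mathscr E_{\rm obs}=g/a$$
give $K=P=aI$.

We study the least relative excess risk
$$\Delta_\sigma(n,L,\kappa)=\inf_{\widehat x\in\mathcal F(n,L,\kappa)}\frac{R_\sigma(\widehat x)}{R^*_\sigma}-1 .$$
The infimum is taken separately for each $\sigma$. It includes ReLU networks of any size that satisfy the Lipschitz bound and are trained at the given noise level.

## 4. Theoretical Analysis

Write
$$N=n\,(n+L+\log\kappa).$$
A hyperbolic attractor means a transitive, uniformly hyperbolic attracting set. Lyapunov exponents are listed in decreasing order, with multiplicity.

**Theorem 4.1 (sharp rate).** Suppose that Assumption 1 holds and that the support of $\mu$ is a hyperbolic attractor. Suppose that two periodic orbits on it have different lists of positive Lyapunov exponents. Then there are constants $c,C,n_0,\kappa_0$ such that, for all $n\ge n_0$, $L>L_0$ and $\kappa\ge\kappa_0$,
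$$e^{-CN}\le\liminf_{\sigma\to0}\Delta_\sigma(n,L,\kappa)\le\limsup_{\sigma\to0}\Delta_\sigma(n,L,\kappa)\le e^{-cN}.$$
The upper bound does not need the condition on periodic orbits. It is achieved by smooth filters that do not depend on $\sigma$.

The proof is in Appendix D. The condition on periodic orbits is open and dense, because the derivative along one periodic orbit can be perturbed independently of another.

For fixed $L$ and $\kappa$, the latent dimension needed for excess risk $\varepsilon\to0$ is therefore $\Theta(\sqrt{\log(1/\varepsilon)})$. For fixed $n$ and $L$, the required $\kappa$ is $\varepsilon^{-\Theta(1/n)}$.

The theorem also measures what the Kalman recursion adds to a delay encoder. If $M=0$, the estimator ignores $\eta_{-j}$ for $j\ge L$, so
$$\mathcal L_\sigma\ge\sum_{j\ge L}\mathbb E\operatorname{tr}\big(J^{-1}O_j^\top O_jJ^{-1}\big)\ge e^{-CL}$$
for every $n$ and $\kappa$. The recursion raises the effective memory from order $L$ to order $N$.

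The lower bound needs only a fluctuation property. Let $e^{b\lambda_i(x,b)}$ be the $i$th largest singular value of $\nabla F^b(x)|_{E^u(x)}$.

**Assumption 2.** There are an index $i\le u$, numbers $\lambda_-<\lambda_+$, and constants $C_0,b_0$ with the following property. For all $b\ge b_0$ and $m\ge1$, the set $\Omega_{b,m}$ of states $x_0$ such that
$$\lambda_i(x_{t-b},b)\le\lambda_-,\qquad \lambda_i(x_t,b)\ge\lambda_+,\qquad \|J(x_t)\|\le C_0$$
for $t=b,3b,\dots,(2m-1)b$ has measure at least $e^{-C_0mb}$.

In words, less unstable and more unstable periods alternate with at least exponentially small probability.

**Theorem 4.2 (lower bound).** Under Assumptions 1 and 2, every filter in $\mathcal F(n,L,\kappa)$ satisfies $\mathcal L_\sigma\ge e^{-CN}$ for every $\sigma>0$. Consequently, after enlarging $C$, we have $\liminf_{\sigma\to0}\Delta_\sigma(n,L,\kappa)\ge e^{-CN}$ for all $n,L,\kappa\ge1$.

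The proof is in Appendix B. The Bayes filter forgets old data at a rate set by the current finite-time exponents, whereas $M$ has fixed rates. We show that an $n$-dimensional state cannot follow $2n$ changes of rate once each period is longer than $C(n+L+\log\kappa)$.

The next theorem needs no hyperbolicity and allows zero exponents.

**Theorem 4.3 (near-optimality at fixed dimension).** Under Assumption 1, for every $\varepsilon>0$ there is a smooth latent Kalman filter, independent of $\sigma$, with $n=4d$ and $L=L_0+1$, such that
$$\lim_{\sigma\to0}R_\sigma(\widehat x)/R^*_\sigma\le1+\varepsilon .$$

The proof is in Appendix C. Under Assumption 2, Theorem 4.2 forces the constants $\kappa$ of these filters to diverge as $\varepsilon\to0$. The last theorem, proved in Appendix E, identifies when this can be avoided on the torus.

**Theorem 4.4 (rigidity).** Let $\mathcal M$ be diffeomorphic to $\mathbb T^2$. Let $F$ be an Anosov diffeomorphism that preserves a smooth area $\mu$, and let $Y_{L_0}$ be an embedding. The following are equivalent.

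1. For some $n,L,\kappa$, we have $\liminf_{\sigma\to0}\Delta_\sigma(n,L,\kappa)=0$.
2. A single $C^1$ latent Kalman filter satisfies $R_\sigma(\widehat x)/R_\sigma^*\to1$.
3. The map $F$ is $C^\infty$ conjugate to a linear automorphism of $\mathbb T^2$.

In particular, the answer does not depend on the observation function.

## 5. Examples

### 5.1. Attractors and horseshoes

We use the shadowing lemma, the inclination lemma and invariant cones in their standard forms [18].

**Proposition 5.1.** Let Assumption 1 hold. Let $\Lambda$ be a transitive, locally maximal hyperbolic set with a $u$-dimensional unstable bundle. Suppose that two periodic orbits in $\Lambda$ have different lists of positive exponents. Suppose also that each plaque in a set of positive measure meets the stable manifold of some point of $\Lambda$ transversally. Then Assumption 2 holds.

The transversality condition is automatic when $\Lambda=\operatorname{supp}\mu$ is a hyperbolic attractor. In general, $\Lambda$ may be a horseshoe inside a nonuniformly hyperbolic attractor.

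*Proof.* Label the orbits $p,q$ and choose $i,\lambda_\pm$ so that $\lambda_i(p)<\lambda_-<\lambda_+<\lambda_i(q)$.

Let an invertible matrix have eigenvalue moduli $e^{\theta_1}\ge\dots\ge e^{\theta_u}$, and let $\epsilon>0$. Any product of $j$ matrices sufficiently close to it has its $i$th singular value between $ce^{(\theta_i-\epsilon)j}$ and $Ce^{(\theta_i+\epsilon)j}$. The lower bound follows from an invariant cone around the spectral subspace with moduli at least $e^{\theta_i}$. The upper bound follows by applying this to the inverses.

Apply this fact to the return derivatives at $p$ and $q$. For large $b$, the inequalities on $\lambda_i$ in Assumption 2 then hold whenever $(x_k,E^u(x_k))$ closely follows $p$ and $q$, with their unstable spaces, in alternating blocks of length $b$. A bounded number of exceptional steps at the start of each block is harmless.

By the inclination lemma, an iterate of each given plaque contains a disc arbitrarily $C^1$-close to a local unstable disc of $\Lambda$ of fixed small radius. After restricting to a smaller set of plaques of positive measure, we may assume three things: the iterate is the same for all of them, the transported densities on the discs are at least $c$, and $\|J\|\le C$ on the discs.

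By transitivity and shadowing, there is a point $x'\in\Lambda$ whose local stable manifold crosses such a disc near its center and whose orbit follows the required itinerary. Consider the ball of radius $c\operatorname{Lip}(F)^{-2mb}$ in the disc around the crossing. It stays close to the orbit of $x'$ for $2mb$ steps. Invariant cones keep its tangent spaces close to the unstable spaces along that orbit and uniformly expanded, so $J$ stays bounded. The ball has conditional measure at least $e^{-Cmb}$. Integrating over the plaques and using the invariance of $\mu$ completes the proof. ∎

### 5.2. Perturbed cat map

On $\mathbb T^2$, let
$$F_a(x_1,x_2)=(2x_1+x_2,\ x_1+x_2)+\frac{a}{2\pi}\sin(2\pi x_1)\,(1,1).$$
For small $|a|$ this is an area-preserving Anosov map. Take any $h$ satisfying Assumption 1. At $a=0$, one finite-dimensional latent Kalman filter is asymptotically Bayes-optimal, although the system is chaotic.

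For small $a\ne0$, the derivative at the fixed point has the noninteger trace $3+a$. The map is therefore not smoothly conjugate to a linear one. By the first part of Appendix E its periodic exponents are not all equal, so the excess risk is $e^{-\Theta(N)}$.

## 6. Conclusion

Linear latent dynamics are compatible with nearly optimal filtering of chaotic systems. What prevents exact optimality is the variation of instability along trajectories. For generic hyperbolic attractors, its cost is governed by the single quantity $n(n+L+\log\kappa)$.

The results concern deterministic dynamics, steady-state gains, and the limit $\sigma\to0$ at fixed complexity. The upper bounds establish the existence of good filters. They do not show that minimizing the losses in [8] finds them. Random finite-ensemble gains, and gains that depend on the current estimate, are outside the class studied here.

## Appendix A. Proof of Proposition 2.1

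Suppose that a $C^1$ filter (3.1) returns $x_k$ exactly when $\sigma=0$. Then $|\widehat x_k-x_k|/\sigma$ is dominated by $\kappa\sum_j\|M\|^j|\eta^{(L)}_{k-j}|\in L^2$. Hence $(\widehat x_k-x_k)/\sigma$ converges in $L^2$ to $\partial_\sigma\widehat x_k|_{\sigma=0}$, which we call the *first-order error*. We write $\mathbb E_x$ for expectation given $x_0=x$.

*Least squares.* Let $\ell\ge L_0$. Near $Y_\ell(\mathcal M)$, write $w=Y_\ell(\pi_\ell(w))+\rho_\ell(w)$ with $\rho_\ell(w)$ normal to $Y_\ell(\mathcal M)$. Extend $\pi_\ell$ by a smooth cutoff. The estimator $\pi_\ell(y^{(\ell)}_k)$ has first-order error
$$\xi_k^\ell=J_\ell(x_k)^{-1}\nabla Y_\ell(x_k)^\top\eta_k^{(\ell)},\qquad J_\ell=\nabla Y_\ell^\top\nabla Y_\ell\succeq cI .$$
The matrices $J_\ell$ act on the whole tangent space and increase with $\ell$. Since $\mathbb E_x[\xi_0^\ell s_0^\top]$ is the inclusion of $E^u(x)$,
$$\varepsilon_\ell(x):=\mathbb E_x|\xi_0^\ell-e_0^*|^2=\operatorname{tr}J_\ell(x)^{-1}-\operatorname{tr}J(x)^{-1}.\tag{A.1}$$

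We claim that $\varepsilon_\ell\downarrow0$ almost everywhere. Let $q_x(v)=\sum_{j\ge0}|\nabla F^{-j}(x)v|^2$. By the embedding assumption, $\sup_\ell\langle v,J_\ell v\rangle$ is finite exactly when $q_x(v)$ is finite. On this invariant subspace, $q_x(v)\le K(x)|v|^2$ for a finite measurable function $K\ge1$. Therefore
$$q_{F^{-1}x}(\nabla F^{-1}v)=q_x(v)-|v|^2\le e^{-1/K(x)}q_x(v).$$
Birkhoff's theorem for $1/K$ shows that the backward iterates of $v$ decay exponentially. So the subspace equals $E^u(x)$.

Now $\langle a,J_\ell^{-1}a\rangle=\max_v\{2\langle a,v\rangle-\langle v,J_\ell v\rangle\}$. The maximizers are bounded, and by monotonicity their limit points lie in $E^u(x)$. The maxima therefore decrease to $\max_{v\in E^u}\{2\langle a,v\rangle-\langle v,Jv\rangle\}$. This proves the claim, and hence $\limsup R_\sigma^*/\sigma^2\le V_*$.

*Lower bound.* We integrate by parts, as in the van Trees inequality [19]. Fix a plaque $W$ with density $\varrho$. Put $e=(x_0^*-x_0)/\sigma$ and $\beta(x)=\sigma\mathbb E_xe$, using a bounded version of $x_0^*$.

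Up to a fixed translation, $x\mapsto(h(F^{-j}x))_{j\ge0}$ is locally a $C^1$ map from $W$ to $\ell^2$. Differentiating the Cameron–Martin formula shows that $\beta$ is $C^1$ on $W$ and that
$$\mathbb E_x[e\,s_0^\top]=\mathrm{id}+\nabla\beta(x)\quad\text{on }T_xW .$$
Let $X(x):T_xW\to\mathbb R^D$ be $C^1$ with compact support. We have $\varrho|e|^2\ge2\langle e,Xs_0\rangle-\varrho^{-1}|Xs_0|^2$. Thus $A_\sigma=\int_W\varrho\,\mathbb E_x|e|^2$ satisfies
$$A_\sigma\ge\int_W\Big(2\langle X,\mathrm{id}\rangle-\varrho^{-1}\operatorname{tr}(XJX^\top)\Big)+2\int_W\langle X,\nabla\beta\rangle .$$
Integration by parts bounds the last term in absolute value by $C_X\sigma A_\sigma^{1/2}$. Let $\sigma\to0$, and then let $X$ approximate $\varrho J^{-1}$. This gives $\liminf A_\sigma\ge\int_W\varrho\operatorname{tr}J^{-1}$. Fatou's lemma over the plaques yields $R_\sigma^*/\sigma^2\to V_*$.

Finally, orthogonality and (A.1) give
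$$\sigma^{-2}\,\mathbb E\big|\pi_\ell(y_0^{(\ell)})-x_0^*\big|^2\to\int\varepsilon_\ell\,d\mu .$$
Hence $\limsup\mathbb E|e-e_0^*|^2\le4\int\varepsilon_\ell\,d\mu$, which tends to zero as $\ell\to\infty$. ∎

## Appendix B. Proof of Theorem 4.2

Put $\gamma=(\lambda_+-\lambda_-)/3$ and $\mathcal R=[e^{-\lambda_++\gamma},e^{-\lambda_--\gamma}]$. Let $b\ge\max(b_0,L_0)$, to be chosen below, and let $T=4nb$. For $r\in\mathcal R$, define
$$\|a\|_r^2=\sum_{k=1}^Tr^{-2k}|a_k|^2 .$$
For a fixed orbit, $e^*[\omega]$ denotes the sequence $e_k^*$ with $\eta$ replaced by $\omega$.

**Lemma B.1.** For almost every $x_0\in\Omega_{b,2n}$, there is a $2n$-dimensional space $\mathcal V$ of sequences supported in $\{1,\dots,T\}$ such that
$$\|e^*[\omega]\|_r\ge ce^{\gamma b}\|\omega\|_r\qquad\text{for all }\omega\in\mathcal V,\ r\in\mathcal R .$$

*Proof.* With input $\omega$, the sequence $s_k$ obeys
$$s_k=\big(\nabla F(x_{k-1})|_{E^u}\big)^{-\top}s_{k-1}+O_0(x_k)^\top\omega_k .\tag{B.1}$$
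Its controllability Gramian over $L_0$ steps is $\sum_{j<L_0}O_j^\top O_j\succeq cI$. So any state $v$ can be reached from zero in $L_0$ steps by an input of norm at most $C|v|$.

Fix $t\in\{b,3b,\dots,(4n-1)b\}$. Let $Z_-=\nabla F^b(x_{t-b})|_{E^u}$ and $Z_+=\nabla F^b(x_t)|_{E^u}$. By the singular value decomposition:

- $|Z_-^\top v|\le e^{\lambda_-b}|v|$ on a subspace of $E^u(x_t)$ of dimension $u-i+1$;
- $|Z_+^{-\top}v|\le e^{-\lambda_+b}|v|$ on a subspace of $E^u(x_t)$ of dimension $i$.

These subspaces share a unit vector $v$. The unforced solution of (B.1) through $v$ at time $t$ has norm at most $e^{\lambda_-b}$ at time $t-b$, and at most $e^{-\lambda_+b}$ at time $t+b$.

Use the first $L_0$ steps of $(t-b,t+b]$ to steer from zero onto this solution. Use the last $L_0$ steps to steer back to zero. The resulting input satisfies
$$\|\omega\|_r\le Cr^{-t}\Big((re^{\lambda_-})^b+(e^{-\lambda_+}/r)^b\Big)\le Cr^{-t}e^{-\gamma b}.$$
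On the other hand, $|e^*_t[\omega]|=|J(x_t)^{-1}v|\ge1/C_0$. Both the input and the output are supported in $(t-b,t+b]$. These $2n$ intervals are disjoint, so the inequality holds on the span of the inputs. ∎

**Lemma B.2.** If $M$ is an $n\times n$ matrix with $\|M\|\le1$, there is $r\in\mathcal R$ such that every solution of $\zeta_k=M\zeta_{k-1}+a_k$ with $\zeta_0=0$ satisfies
$$\|\zeta\|_r\le C^n\big(\|a\|_r+r^{-T-1}|\zeta_T|\big).$$

*Proof.* Let $\nu_1,\dots,\nu_n$ be the eigenvalues of $M$. Chebyshev's bound for monic polynomials gives $r\in\mathcal R$ with $\prod_j\big|r-|\nu_j|\big|\ge2(|\mathcal R|/4)^n$. For $|w|=1$, it follows that
$$\|(I-wM/r)^{-1}\|\le\frac{\|I-wM/r\|^{n-1}}{|\det(I-wM/r)|}\le C^n .$$
The recursion gives
$$(I-wM/r)\sum_{k=1}^T(w/r)^k\zeta_k=\sum_{k=1}^T(w/r)^ka_k-(w/r)^{T+1}M\zeta_T .$$
Parseval's identity on $|w|=1$ finishes the proof. ∎

The next lemma makes the boundary term small, without any differentiability of the encoder.

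**Lemma B.3.** Let $Z:\mathbb R^{2n}\to\mathbb R^n$ be measurable with $|Z(\alpha)|\le T|\alpha|$, and let $0<\beta\le1/5$. There is a coupling of two standard Gaussian vectors $\alpha,\alpha'$ such that
$$|Z(\alpha)-Z(\alpha')|\le34T^2\beta^2\ \text{ almost surely},\qquad \mathbb P(|\alpha-\alpha'|>\beta)\ge\tfrac12 .$$

*Proof.* Partition $\mathbb R^n$ into cubes of side $\delta=24T\sqrt{2n}\,\beta^2$. Let $\alpha'$ be a conditionally independent copy of $\alpha$, given the cube that contains $Z(\alpha)$. Then $\alpha'$ is standard Gaussian, and $|Z(\alpha)-Z(\alpha')|\le\delta\sqrt n\le34T^2\beta^2$.

With probability at least $3/4$, we have $|\alpha|\le2\sqrt{2n}$. In that case $Z(\alpha)$ lies in one of at most $(6T\sqrt{2n}/\delta)^n=(2\beta)^{-2n}$ cubes.

Every ball of radius $\beta$ in $\mathbb R^{2n}$ has Gaussian measure at most $\beta^{2n}$. A cube of probability $p>0$ thus contributes at most $p\cdot\beta^{2n}/p$ to $\mathbb P(|\alpha-\alpha'|\le\beta)$. This probability is therefore at most $1/4+4^{-n}\le1/2$. ∎

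*Proof of Theorem 4.2.* Rescale the latent variable so that $\operatorname{Lip}(g)\le1$ and $\operatorname{Lip}(\mathscr D)\le\kappa$. Choose $\rho\ge2$ with $\mathcal R\subset[1/\rho,\rho]$, and set $\beta=\rho^{-2T-1}/(34T^2)$. Take $r$ from Lemma B.2. Fix $x_0\in\Omega_{b,2n}$ and its space $\mathcal V$, and put
$$f_k(\eta)=\sigma^{-1}(\widehat x_k-x_k)-e_k^* .$$

Write $\eta=\eta^\perp+\alpha$, where $\alpha$ is the Euclidean projection onto $\mathcal V$. Condition on $\eta^\perp$, so that $\alpha$ is standard Gaussian on $\mathcal V$. The map
$$Z(\alpha)=\sigma^{-1}\big(z_T(\eta^\perp+\alpha)-z_T(\eta^\perp)\big)$$
satisfies $|Z(\alpha)|\le T|\alpha|$. Take $\alpha'$ from Lemma B.3, and put $\eta'=\eta^\perp+\alpha'$ and $\omega=\alpha-\alpha'$.

The difference $\zeta_k=(z_k(\eta)-z_k(\eta'))/\sigma$ obeys the recursion of Lemma B.2 with $|a_k|\le|\omega_k^{(L)}|$. Hence $\|a\|_r\le C^L\|\omega\|_r$. On the event $|\omega|>\beta$,
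$$r^{-T-1}|\zeta_T|\le34\rho^{T+1}T^2\beta^2=\rho^{-T}\beta\le\|\omega\|_r .$$
On this event, Lemma B.2 therefore gives
$$\sigma^{-1}\|\widehat x(\eta)-\widehat x(\eta')\|_r\le\kappa C^{n+L}\|\omega\|_r .$$

Choose $b=\lceil C'(n+L+\log\kappa)\rceil$, with $C'$ so large that $ce^{\gamma b}\ge\kappa C^{n+L}+1$. By Lemma B.1, on the same event,
$$\|f(\eta)-f(\eta')\|_r\ge\|\omega\|_r\ge\rho^{-T}\beta .$$
The event has probability at least $1/2$, and $\eta,\eta'$ have the same conditional law. Removing the weights and averaging over $\eta^\perp$ gives
$$\sum_{k=1}^T\mathbb E_{x_0}|f_k|^2\ge\rho^{-4T}\beta^2/8 .$$

Now integrate over $\Omega_{b,2n}$. By stationarity,
$$T\mathcal L_\sigma\ge e^{-C_0T/2}\rho^{-4T}\beta^2/8 .$$
Since $T\le CN$, this proves $\mathcal L_\sigma\ge e^{-CN}$. The statement about $\Delta_\sigma$ follows from (2.1). ∎

## Appendix C. Proof of Theorem 4.3

We correct the rough estimate $\pi_{L_0}(y_k^{(L_0)})$, whose first-order error is $\xi_k:=\xi_k^{L_0}$. Call a linear function $G$ of a noise window *admissible at $x$* if $G\nabla Y_L(x)=0$. The following lemma lets us design the correction as if the filter knew the true state and had a clock.

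**Lemma C.1.** Let $L\ge L_0$, and let $M$ act on $\mathbb R^{n'}$ with $\|M\|<1$. For $k\in\mathbb Z$, let $G_k(x)$ and $U_k(x)$ be measurable matrix functions, bounded in norm by $\bar G$ and $\bar U$, with $G_k(x)$ admissible at $x$. Put
$$w_k=\sum_{l\le k}M^{k-l}G_l(x_l)\eta_l^{(L)} .$$
Suppose that, for all $k$,
$$\mathbb E\big[\,|\xi_k+U_k(x_k)w_k-e_k^*|^2\ \big|\ x_k=x\,\big]\le\varepsilon(x).$$
Then for every $\delta>0$ there is a smooth filter in $\mathcal F\big(n'+2d,\,L,\,C(1+\bar G)(1+\bar U)\big)$, independent of $\sigma$, with $\lim_{\sigma\to0}\mathcal L_\sigma\le\int\varepsilon\,d\mu+\delta$.

*Proof.* We first remove the clock. The measure $\mu$ is ergodic and nonatomic. By Rokhlin's lemma, for every $H$ there are disjoint sets $S,FS,\dots,F^{H-1}S$ of total measure at least $1-1/H$. Define $(G,U)=(G_k,U_k)$ on $F^kS$, and $(G,U)=0$ elsewhere.

Suppose the current state lies in $F^kS$. Then the scheme with gains $(G,U)$ agrees over its last $k+1$ inputs with the given scheme at time $k$. Their outputs differ by $O(\|M\|^k)$ in conditional $L^2$, uniformly in $H$. All conditional errors are uniformly bounded, and each level has measure at most $1/H$. For large $H$, the mean square error of the time-independent scheme is thus at most $\int\varepsilon\,d\mu+\delta/2$.

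Next, approximate $G$ and $U$ almost everywhere by smooth functions on $\mathcal M$ with the same bounds. Restore admissibility by composing $G$ with the orthogonal projection onto the normal space of $Y_L(\mathcal M)$. By dominated convergence, this can be done at an additional cost of at most $\delta/2$.

Finally, fix a smooth embedding $\iota:\mathcal M\to\mathbb R^{2d}$ and a smooth, compactly supported left inverse $\mathscr D_0$. Extend $U$ from $\iota(\mathcal M)$ to a smooth, compactly supported function with the same bound. Let $\chi$ be a fixed cutoff that equals one near zero. Use the latent matrix $\operatorname{diag}(0,M)$ and the maps
$$g=\Big(\iota\circ\pi_{L_0},\ \ \chi(|\rho_L|/\tau)\,G(\pi_L)\rho_L\Big),\qquad \mathscr D(a,w)=\mathscr D_0(a)+\chi(|w|/\tau)\,U(a)w .$$
The first component of $g$ uses the latest $L_0$ observations and is extended by a fixed cutoff.

In $\nabla g$ and $\nabla\mathscr D$, the derivatives of $G$ and $U$ are multiplied by $O(\tau)$. Also, $\|\nabla\rho_L\|\le2$ near $Y_L(\mathcal M)$. For small $\tau$ we obtain $\operatorname{Lip}(g)\le C(1+\bar G)$ and $\operatorname{Lip}(\mathscr D)\le C(1+\bar U)$.

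The filter is exact at $\sigma=0$. By admissibility, its first-order error is
$$\xi_k+U(x_k)\sum_{l\le k}M^{k-l}G(x_l)\eta_l^{(L)} .$$
This proves the lemma. ∎

We also use the following identity. Suppose that tangent vectors $e_k$ obey
$$e_k=\Psi_ke_{k-1}+K_k\eta_k,\qquad \Psi_k=\big(I-K_k\nabla h(x_k)\big)\nabla F(x_{k-1}).\tag{C.1}$$
Then the correction $c_k=e_k-\xi_k$ obeys
$$c_k=\Psi_kc_{k-1}+p_k,\qquad p_k=K_k\eta_k-\xi_k+\Psi_k\xi_{k-1}.\tag{C.2}$$
The input $p_k$ is an admissible function of $\eta_k^{(L_0+1)}$. Indeed, if that window equals $\nabla Y_{L_0+1}(x_k)v$, then $\eta_k=\nabla h\,v$, $\xi_k=v$ and $\xi_{k-1}=\nabla F^{-1}v$, so $p_k=0$.

We write $\Psi_{k,l}=\Psi_k\cdots\Psi_{l+1}$ and identify tangent spaces with $\mathbb R^d$ by measurable orthonormal frames. Because $F$ is invertible, any gain that depends on the orbit is a function of the time and the current state, as Lemma C.1 requires. A *register* is a block of $d$ latent coordinates on which $M$ acts as a scalar.

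*Proof of Theorem 4.3.* Fix $b\ge L_0$. At each time $t\in b\mathbb Z$, start a least-squares run $e_k=\xi_k^{L_0+k-t}$ for $t\le k\le t+2b$. Write $\widetilde J_k=J_{L_0+k-t}(x_k)$. Then
$$\widetilde J_k=\nabla F^{-\top}\widetilde J_{k-1}\nabla F^{-1}+\nabla h^\top\nabla h,\qquad \widetilde J_ke_k=\nabla F^{-\top}\widetilde J_{k-1}e_{k-1}+\nabla h^\top\eta_k .$$
So (C.1) holds with $K_k=\widetilde J_k^{-1}\nabla h^\top$ and $\Psi_k=\widetilde J_k^{-1}\nabla F^{-\top}\widetilde J_{k-1}$. These matrices and $\Psi_k^{-1}$ are bounded in terms of $b$. Moreover, $c_t=0$.

Assign the runs alternately to two registers with multiplier $\vartheta\in(0,1/2]$. At each time $l\in(t,t+2b]$, add $\vartheta^{l-t}\Psi_{l,t}^{-1}p_l$ to the register of run $t$. At a time $k$ in this interval, the register contains
$$\vartheta^{k-t}\big(\Psi_{k,t}^{-1}c_k+O_b(\vartheta^{2b})\big).$$
The remainder comes from earlier runs and is measured in conditional $L^2$.

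For $k\in(t+b,t+2b]$, read this register with the gain $\vartheta^{t-k}\Psi_{k,t}$. Every time $k$ lies in exactly one such interval. By (A.1), the hypothesis of Lemma C.1 holds with $n'=2d$ and
$$\varepsilon(x)=2\varepsilon_b(x)+O_b(\vartheta^{4b}).$$
Choose $b$ large, then $\vartheta$ and $\delta$ small, and apply (2.1). ∎

## Appendix D. Proof of Theorem 4.1

The lower bound follows from Theorem 4.2 and Proposition 5.1. For the upper bound we store one summary for each block of past observations, in the manner of square-root decompositions in data structures.

*The optimal correction.* By (B.1) and the definition of $J$, the sequence $e_k^*$ satisfies (C.1) with $K_k=J(x_k)^{-1}O_0(x_k)^\top$. Uniform hyperbolicity gives $cI\preceq J\preceq CI$.

Since $K_k$ takes values in $E^u$, the map $\Psi_k$ is block triangular for the splitting $E^u\oplus E^s$. Its diagonal blocks are
$$J(x_k)^{-1}(\nabla F|_{E^u})^{-\top}J(x_{k-1})\qquad\text{and}\qquad\nabla F|_{E^s}.$$
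Products of either block decay exponentially, and the off-diagonal block is bounded. So there are constants $\vartheta\in(0,1)$ and $C_1>0$ with
$$\|\Psi_{k,l}\|\le C\vartheta^{2(k-l)},\qquad\|\Psi_k^{-1}\|\le e^{C_1}.\tag{D.1}$$

Let $c_k=e_k^*-\xi_k$. Below, all $O(\cdot)$ terms are in conditional $L^2$, uniformly in the orbit and in the parameters. In particular, $c_k=O(1)$ and $p_k=O(1)$.

Let $m=\lfloor n/(4d)\rfloor\ge2$. Divide time into blocks $(\tau-b,\tau]$ with $\tau\in b\mathbb Z$, and put
$$\Sigma_\tau=\sum_{\tau-b<l\le\tau}\Psi_{\tau,l}\,p_l=O(1).$$
For $k\in(\tau-b,\tau]$, equations (C.2) and (D.1) give
$$c_k=c_k^{\rm cur}+\sum_{j=1}^{m-1}\Psi_{k,\tau-jb}\,\Sigma_{\tau-jb}+O(\vartheta^{mb}),\qquad c_k^{\rm cur}=\sum_{\tau-b<l\le k}\Psi_{k,l}\,p_l .\tag{D.2}$$

*Completed blocks.* Assign the blocks cyclically to $m$ registers with multiplier $\vartheta$. At each time $l\in(\tau-b,\tau]$, add $\vartheta^{l-\tau}\Psi_{\tau,l}p_l$ to the register of that block. By (D.1), these input gains are bounded by $C$.

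From time $\tau$ until it is reused, the register contains $\vartheta^{k-\tau}(\Sigma_\tau+O(\vartheta^{mb}))$. During that period, for $k>\tau$, read it with the gain $\vartheta^{\tau-k}\Psi_{k,\tau}$, whose norm is at most $C\vartheta^{k-\tau}$. Summing over the $m-1$ completed blocks, the total output gain is at most $C$. This reproduces the middle sum in (D.2) with error $O(\vartheta^{mb})$.

*The current block.* There are three ways to obtain $c_k^{\rm cur}$.

1. *Use the dimension.* Take $b=m$ and add a delay line with $b$ cells in $\mathbb R^d$, defined by $w_k^0=p_k$ and $w_k^j=\vartheta w_{k-1}^{j-1}$. Read each cell that belongs to the current block with the gain $\vartheta^{-j}\Psi_{k,k-j}$. The total gain is at most $C$, and there is no error.

2. *Use the window.* Take $b=L-L_0$. Then $c_k^{\rm cur}$ is an admissible function of $\eta_k^{(L)}$ of norm at most $C$. Write it into one more register with multiplier zero.

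3. *Use the Lipschitz constants.* The register of the current block contains $\vartheta^{k-\tau}(\Psi_{\tau,k}c_k^{\rm cur}+O(\vartheta^{mb}))$. Read it with $\vartheta^{\tau-k}\Psi_{\tau,k}^{-1}$. The gain is at most $e^{C_1b}$, and the error is $O(e^{C_1b}\vartheta^{mb})$. For a large constant $\kappa_0$, we may take $b=\lfloor C_1^{-1}\log(\kappa/\kappa_0)\rfloor$ whenever this is positive.

Use the option with the largest $b$. Then $b\ge c(n+L+\log\kappa)$. In each case Lemma C.1 gives a filter of dimension at most $2d+2md\le n$ whose Lipschitz product is at most $\kappa$.

Take $n_0$ so large that $e^{C_1}\vartheta^{m/2}\le1$. Then
$$\lim_{\sigma\to0}\mathcal L_\sigma\le C\vartheta^{mb}\le Ce^{-cN}.$$
Apply (2.1), and enlarge $n_0$ to absorb the factor $C/V_*$ into the exponent. ∎

## Appendix E. Proof of Theorem 4.4

Statement 2 clearly implies statement 1.

*Statement 1 implies statement 3.* By Theorem 4.2 and Proposition 5.1, all periodic orbits have the same positive exponent $\lambda_0$. By Livšic's theorem [18], $\log\|\nabla F|_{E^u}\|$ is cohomologous to the constant $\lambda_0$. The pressure of $-\log\|\nabla F|_{E^u}\|$ is zero [20], so $\lambda_0$ equals the topological entropy.

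The map $F$ is topologically conjugate to a linear hyperbolic automorphism [18], whose exponents are therefore $\pm\lambda_0$. By area preservation, these are also the exponents of every periodic orbit of $F$. The theorem of de la Llave, Marco and Moriyón [21] states that a conjugacy between $C^\infty$ Anosov diffeomorphisms of a surface is $C^\infty$ if corresponding periodic orbits have the same Lyapunov exponents. This gives statement 3.

*Statement 3 implies statement 2.* Work in smooth coordinates in which $F$ is a linear automorphism $B$. At the end, compose the decoder with the coordinate map into $\mathbb R^D$.

Let $Be_u=\lambda e_u$ and $Be_s=\nu e_s$, with $|\nu|=|\lambda|^{-1}<1$. Superscripts $u,s$ denote components in this basis, and $\partial_u,\partial_s$ denote the corresponding derivatives. Put
$$a_u=|\partial_uh|^2,\qquad a_s=\langle\partial_uh,\partial_sh\rangle,\qquad \bar a=\int a_s\,dx .$$
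The optimal first-order error is $(S_k/\mathcal J(x_k))\,e_u$, where
$$S_k=\sum_{j\ge0}\lambda^{-j}\langle\partial_uh(x_{k-j}),\eta_{k-j}\rangle,\qquad \mathcal J=\sum_{j\ge0}\lambda^{-2j}a_u\circ B^{-j}.$$

The slope of $e_s$ is a quadratic irrational, so $|\langle l,e_s\rangle|\ge c/|l|$ for all $l\in\mathbb Z^2\setminus\{0\}$. Fourier series therefore give a smooth solution $\varphi$ of $\partial_s\varphi=a_s-\bar a$. Define
$$\Phi=\sum_{j\ge0}\lambda^{-j}\varphi\circ B^{-j},\qquad\beta=\sum_{j\ge0}\lambda^{-2j}(a_u-\partial_u\varphi)\circ B^{-j}.$$
The functions $\mathcal J>0$ and $\beta$ are $C^1$. The function $\Phi$ is Hölder continuous of every exponent below one. It has bounded derivatives of all orders along $e_u$, and $\partial_u\Phi=\mathcal J-\beta$.

*Two scalar recursions.* Let $\tilde x_k=\pi_{L_0}(y_k^{(L_0)})$, and let $d_k\in\mathbb R^2$ be the small lift of $\tilde x_k-B\tilde x_{k-1}$. All inputs below are $C^1$ functions of $y_k^{(L_0+1)}$ near the noiseless data, and we extend them by a cutoff. Store $\iota(\tilde x_k)$, where $\iota:\mathbb T^2\to\mathbb R^4$ is the standard embedding, together with
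$$c_k=\nu c_{k-1}+d_k^s,$$
$$w_k=\lambda^{-1}w_{k-1}+\langle\partial_uh(\tilde x_k),\,y_k-h(\tilde x_k)\rangle+\varphi(\tilde x_k)+\bar a\,c_k-\lambda^{-2}\beta(\tilde x_{k-1})\,d_k^u .$$
At $\sigma=0$ we have $c_k=0$ and $w_k=\Phi(x_k)$. The first-order term of $d_k$ is $\xi_k-B\xi_{k-1}$, so that of $c_k$ is $\xi_k^s$.

In the input to $w_k$, the terms in $\xi^s_k$ cancel by the choice of $\varphi$. The remaining first-order input is
$$\langle\partial_uh(x_k),\eta_k\rangle-\beta(x_k)\xi_k^u+\lambda^{-1}\beta(x_{k-1})\xi_{k-1}^u .$$
The last two terms telescope, which gives
$$w_k=\Phi(x_k)+\sigma\big(S_k-\beta(x_k)\xi_k^u\big)+o(\sigma).\tag{E.1}$$

*Making $\Phi$ differentiable.* The decoder must subtract $\Phi$, which need not be Lipschitz along $e_s$. We add latent coordinates in which it becomes $C^1$. The device is related to Whitney's critical arc [22] and uses Assouad's interleaving of scales [23].

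Let $\theta=|\lambda|^{-1/2}$, and let $P$ cyclically permute $q$ blocks in $\mathbb R^{4q}$. Add the recursion
$$v_k=\theta Pv_{k-1}+(\iota(\tilde x_k),0,\dots,0),$$
and denote its noiseless value by $V(x_k)$.

For a small displacement $\delta e_s\neq0$, choose $j_*$ with $|\lambda|^{j_*}|\delta|\in(\delta_0/|\lambda|,\delta_0]$, where $\delta_0$ is a small fixed constant. The contribution of lag $j$ to $V(x+\delta e_s)-V(x)$ has norm at most
$$C\theta^j\min(1,|\lambda|^j|\delta|)\le C\theta^{j_*+|j-j_*|}.$$
The contribution of lag $j_*$ has norm at least $c\theta^{j_*}$. Only lags congruent to $j_*$ modulo $q$ share its block. For a large fixed $q$, it follows that
$$|V(x+\delta e_s)-V(x)|\ge c|\delta|^{1/2}.$$

The map $V$ is Lipschitz along $e_u$. Hence, for $x'=x+\delta_ue_u+\delta_se_s$ close to $x$,
$$\varrho:=|x'-x|+|V(x')-V(x)|\ge c\big(|\delta_u|+|\delta_s|^{1/2}\big).$$
It follows that
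$$|\Phi(x')-\Phi(x)-\partial_u\Phi(x)\delta_u|\le C\big(\delta_u^2+|\delta_s|^{3/4}\big)\le C\varrho^{3/2}.$$

Whitney's extension theorem [24] states that continuous values and differentials on a compact set extend to a $C^1$ function if their first-order Taylor remainders are uniformly $o(\varrho)$. Apply it to the graph of $V$. We obtain a $C^1$ function $\widetilde\Phi$ on $\mathbb T^2\times\mathbb R^{4q}$ with $\widetilde\Phi(x,V(x))=\Phi(x)$. Its differential on the graph is $(\delta_u,\delta_s,\delta v)\mapsto\partial_u\Phi(x)\delta_u$. Therefore
$$\widetilde\Phi(\tilde x_k,v_k)=\Phi(x_k)+\sigma(\mathcal J-\beta)(x_k)\,\xi_k^u+o(\sigma).\tag{E.2}$$

*The decoder.* Set
$$\widehat x_k=\tilde x_k-c_ke_s+\frac{w_k-\widetilde\Phi(\tilde x_k,v_k)}{\mathcal J(\tilde x_k)}\,e_u ,$$
where $\tilde x_k$ is recovered by nearest-point projection onto $\iota(\mathbb T^2)$. This map is $C^1$ near the compact set of noiseless latent states. After composition with the coordinate map, a cutoff makes it globally Lipschitz.

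The full latent recursion is linear. Its matrix has norm below one after the coordinate $c_k$ is rescaled, so the filter has the form (3.1). It is exact at $\sigma=0$. By (E.1) and (E.2), its first-order error is
$$\xi_k-\xi_k^se_s+\big(S_k/\mathcal J(x_k)-\xi_k^u\big)e_u=\big(S_k/\mathcal J(x_k)\big)e_u .$$
Thus $\mathcal L_\sigma\to0$, and (2.1) gives statement 2. ∎
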